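# Sharp Accuracy Bounds for Distributed Weighted Least-Squares Estimation in Loopy Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of sensing nodes can approximate the centralized weighted least-squares (WLS) estimate by a message-passing algorithm that is exact on acyclic graphs. Sui, Marelli, Fu and Lu showed that on cyclic graphs its errors decay exponentially with the loop-free depth, provided that the graph is sparse and the coupling is weak. We find the exact conditions and the best rates, for vector states of any dimension. Let every degree be at most $u+1$, and let each joint measurement carry at most $\gamma$ times the information of the self measurement at either end. The covariance bound then holds with no condition. The bound on the estimate for bounded measurements holds if and only if $(u-1)^2\gamma<4u$, and no distributed algorithm has a better worst-case rate. We also prove a mean-square bound whose rates in the loop-free depth and in the iteration count are both optimal. It shows that the algorithm converges on all such networks if and only if $(u-1)^2\gamma^2<(u+1)^2\gamma+u$. The constants in these bounds do not depend on the size of the network or on the dimensions of the states.

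**Keywords:** Distributed estimation, weighted least squares, Gaussian belief propagation, loop-free depth.

## 1 Introduction

In a large sensor network or power grid, it is impractical to send all measurements to one processor. Each node must then estimate its own part of the state by exchanging messages with its neighbours. The natural benchmark is the centralized WLS estimate.

For static systems, the algorithm of [2] attains this benchmark in finitely many steps when the communication graph is acyclic. On cyclic graphs, the Richardson iteration of [3] attains it asymptotically, but the algorithm of [2] is often much faster. Sui, Marelli, Fu and Lu [1] analyzed its accuracy through the loop-free depth $l_1$ of a node. They bounded the covariance mismatch by a multiple of $\rho_{\rm S}^{l_1}$ when $\rho_{\rm S}<1$, and the estimate mismatch by a multiple of $\kappa_{\rm S}^{l_1+1}$ when $\kappa_{\rm S}<1$. Here $\rho_{\rm S}$ and $\kappa_{\rm S}$ are explicit constants that grow with the degree and the coupling.

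The algorithm is an instance of Gaussian belief propagation. For scalar states, its convergence follows from diagonal dominance and its extensions [4, 5, 6]. Yang, Zhang and Fu [7] applied these results to the present model and conjectured that convergence also holds for vector states.

For vector states, Du et al. [8, 9] proved that the information matrices always converge. They characterized convergence of the estimates by the spectral radius of a matrix as large as the network. Marelli, Sui, Fu and Sun [10] studied a different initialization, assuming that each joint measurement is dominated by the remaining information at the node. They obtained accuracy bounds and a sufficient convergence test in terms of the limiting messages. Their assumption allows singular self information, which we do not treat, but on the classes considered here it is guaranteed only for $\gamma<1$. Watanabe [11] recently studied the fixed points of the covariance equations for vector models, but not the estimates.

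In this paper we determine the worst-case accuracy over all networks with degrees at most $u+1$ and information ratio at most $\gamma$. It is governed by three explicit numbers $\rho$, $\kappa$ and $\theta$.

1. The covariance mismatch is $O(\rho^{l_1})$, and $\rho<1$ always (Theorem 6).
2. If $\kappa<1$, the estimate mismatch at iteration $N$ is $O(\kappa^N)$ for bounded measurements. If $\kappa\ge1$, no distributed algorithm has a uniform bound tending to zero (Theorem 9).
3. For every $\vartheta>\theta$ and $N>l_1$, the mean-square mismatch is $O(\rho^{l_1}\vartheta^{2(N-l_1)})$. The number $\theta$ is the exact worst-case rate of convergence or divergence (Theorem 10).

None of the three numbers can be lowered. They satisfy $\rho<\rho_{\rm S}/\sqrt u$ and $\theta\le\kappa<\kappa_{\rm S}/\sqrt u$.

Several ingredients come from earlier work. The computation tree, and the representation of the mismatch by a term on its boundary, are taken from Weiss and Freeman [4]. The grouping of the tree into layers follows [1]. Our decay lemma is a discrete form of the energy method for Saint-Venant's principle [12]. The substitution $\eta=\lambda+u/\lambda$ is familiar from the Ihara–Bass formula [13], whose relation to belief propagation was developed in [14]. The main new step is a pair of quadratic inequalities at each node, which together give the sharp bound on the spectral radius of the message iteration.

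Section 2 states the problem, and Section 3 describes three representations of the network. Section 4 defines the rates. Sections 5 and 6 treat the information matrix and the state estimate. Section 7 constructs the extremal networks, and Section 8 concludes. The longer computations are in the Appendix.

## 2 Problem Formulation

Let $\mathcal G$ be a finite simple graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. Node $i$ has a deterministic state $x_i\in\mathbb R^{n_i}$. The self measurements and the joint measurements on the edges are
$$z_i=C_ix_i+v_i,\qquad z_{ij}=z_{ji}=C_{ij}x_i+C_{ji}x_j+v_{ij}.$$
The noises are independent, with zero mean and covariances $R_i>0$ and $R_{ij}>0$. We write $\hat x_i^{\rm WLS}$ and ${\rm Cov}_i^{\rm WLS}$ for the centralized WLS estimate of $x_i$ and its error covariance.

**Notation 1.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Inequalities between symmetric matrices refer to the semidefinite order. Inner products are linear in the second argument. We study an arbitrary node, labelled $1$. Its *loop-free depth* $l_1$ is the largest $l$ such that the nodes within distance $l$ of it induce an acyclic graph. If every $l$ has this property, $l_1$ may be any nonnegative integer.

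**Assumption 2.** As in [1], $D_i:=C_i^TR_i^{-1}C_i>0$ for every $i$.

**Algorithm 1** (distributed WLS [1, 2]). Set $\alpha_{j\to i}(0)=0$ and $Q_{j\to i}(0)=0$. At iteration $N\ge1$, node $i$ computes
$$\alpha_i(N)=C_i^TR_i^{-1}z_i+\sum_{j\in\mathcal N_i}\alpha_{j\to i}(N-1),\qquad Q_i(N)=D_i+\sum_{j\in\mathcal N_i}Q_{j\to i}(N-1),$$
and $\hat x_i(N)=Q_i^{-1}(N)\alpha_i(N)$. For each $j\in\mathcal N_i$ it forms
$$W_{ij}(N)=Q_i(N)-Q_{j\to i}(N-1),\qquad S_{ij}(N)=C_{ij}W_{ij}^{-1}(N)C_{ij}^T,$$
and sends
$$\begin{aligned}Q_{i\to j}(N)&=C_{ji}^T(R_{ij}+S_{ij}(N))^{-1}C_{ji},\\ \alpha_{i\to j}(N)&=C_{ji}^T(R_{ij}+S_{ij}(N))^{-1}\big[z_{ij}-C_{ij}W_{ij}^{-1}(N)\big(\alpha_i(N)-\alpha_{j\to i}(N-1)\big)\big].\end{aligned}$$

**Definition 3.** Let $u\ge1$ be an integer and let $\gamma>0$. The class $\mathcal C(u,\gamma)$ consists of the networks that satisfy Assumption 2 and
$$|\mathcal N_i|\le u+1,\qquad C_{ij}^TR_{ij}^{-1}C_{ij}\le\gamma D_i\qquad\text{for all } i\text{ and } j\in\mathcal N_i .$$
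Throughout, $d=u+1$ and $\varepsilon=1/\gamma$.

Every network considered in [1] belongs to such a class. We measure the estimate mismatch by
$$\Delta(N)=D_1^{1/2}\big(\hat x_1(N)-\hat x_1^{\rm WLS}\big),$$
and we let $\bar z$ be the largest of the numbers $\|R_i^{-1/2}z_i\|$ and $\|R_{ij}^{-1/2}z_{ij}\|$.

Both Algorithm 1 and centralized WLS commute with the substitutions
$$x_i\mapsto D_i^{1/2}x_i,\qquad z_i\mapsto D_i^{-1/2}C_i^TR_i^{-1}z_i,\qquad z_{ij}\mapsto R_{ij}^{-1/2}z_{ij},$$
which do not increase $\bar z$. In all proofs we therefore assume
$$C_i=I,\qquad R_i=I,\qquad R_{ij}=I,\qquad\|C_{ij}\|^2\le\gamma .$$

## 3 Graph Representations

### 3.1 Acyclic graph representation

A *walk* will always mean a walk that never reverses its previous step. The computation tree $\mathcal A_N$ has one node for each walk $\omega$ from node 1 of length $|\omega|\le N-1$. The parent $\omega^-$ of $\omega$ is obtained by deleting the last step. Nodes and edges of $\mathcal A_N$ inherit the coefficients and measured values of their images in $\mathcal G$, so $\mathcal A_N\in\mathcal C(u,\gamma)$.

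Algorithm 1 performs Gaussian elimination on $\mathcal A_N$ from the leaves to the root. Hence $\hat x_1(N)$ and $Q_1^{-1}(N)$ are the WLS estimate and covariance at the root of $\mathcal A_N$; see [4] and [1, Section 3].

### 3.2 Representation as a line graph

Consider any rooted tree of depth $n$ in $\mathcal C(u,\gamma)$, with WLS information matrix $J$. Fix a unit vector $e$ in the state space of the root, extend it by zero, and put $g=J^{-1}e$. If the edge from $\omega^-$ to $\omega$ is a copy of the step $j\to i$, define
$$a(\omega)=C_{ji}g(\omega^-),\qquad p(\omega)=a(\omega)+C_{ij}g(\omega).$$
For $\mathcal A_N$, the first formula also defines $a(\omega)$ when $|\omega|=N$.

Stack the values of $g$ and $p$ at depth $k$ into vectors $g_k$ and $p_k$. Then $p_k=F_kg_{k-1}+G_kg_k$, where $\|G_k\|^2\le\gamma$, and $\|F_k\|^2\le u\gamma$ for $k\ge2$. With $p_{n+1}=0$, the equation $Jg=e$ reads
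$$g_0+F_1^Tp_1=e,\qquad g_k+G_k^Tp_k+F_{k+1}^Tp_{k+1}=0\quad(1\le k\le n).\tag{1}$$

### 3.3 Representation on directed edges

Different walks may end in the same edge of $\mathcal G$, and then they see the same noise. To account for this, we use vectors $\xi=(\xi_{ij})$ indexed by ordered pairs of neighbours, with $\xi_{ij}$ of the same dimension as $z_{ij}$. Let $(\Pi\xi)_{ij}=\xi_{ji}$. For $t\ge2$, define the operator $M(t)$ by
$$(M(t)\xi)_{mi}=(I+S_{mi}(t-1))^{-1}C_{im}\sum_{j\in\mathcal N_i\setminus m}W_{ij}^{-1}(t)C_{ij}^T\xi_{ij}.\tag{2}$$
Each block row and block column has at most $u$ nonzero blocks, each of norm at most $\gamma$. Hence $\|M(t)\|\le u\gamma$.

Let $\omega\in\mathcal A_N$ have length $k\ge1$ and last step $j\to i$. Solving (1) from the leaves upwards gives
$$g(\omega)=-W_{ij}^{-1}(N-k)C_{ij}^Tp(\omega),\qquad p(\omega)=(I+S_{ij}(N-k))^{-1}a(\omega).\tag{3}$$
Let $\xi^k_{ij}$ be the sum of $p(\omega)$ over all such $\omega$. Then (3) yields
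$$\xi^{k+1}=-M(N-k)\xi^k\qquad(1\le k\le N-2).\tag{4}$$

## 4 Preliminaries

Put $\nu=\min\{u\gamma,1+\gamma\}$. Define $\rho\in(0,1)$, $\kappa$, and $\theta\in(0,\sqrt u)$ by
$$\sqrt\rho+\frac1{\sqrt\rho}=\frac{1+\gamma+\nu}{\sqrt{\gamma\nu}},\qquad\kappa=\sqrt{u\rho},\tag{5}$$
$$\theta+\frac u\theta=X:=\min\Big\{d+\varepsilon,\ \sqrt{4u+d^2\varepsilon+u\varepsilon^2}\Big\}.\tag{6}$$
We also use $\delta=\nu-\gamma\in[0,1]$, the positive root $s$ of $s(1+s+\delta)=\gamma$, and $w=s+\delta$. These satisfy
$$s(1+w)=\gamma,\qquad w(1+s)=\nu,\qquad w\le\sqrt{1+\gamma}.\tag{7}$$

**Proposition 4.** The following hold.

1. $\displaystyle\rho=\frac{sw}{(1+s)(1+w)}<\frac{\gamma}{1+\gamma}\cdot\frac{u\gamma}{1+u\gamma}$.
2. $\displaystyle\rho\le\frac{\sqrt{1+\gamma}-1}{\sqrt{1+\gamma}+1}\le\frac\gamma4$. The first inequality is an equality when $(u-1)\gamma\ge1$.
3. $\kappa<1$ if and only if $(u-1)^2\gamma<4u$.
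4. $\theta<1$ if and only if $(u-1)^2\gamma^2<(u+1)^2\gamma+u$.
5. $\theta\le\kappa$.

The next lemma replaces the Riemannian contraction estimates of [1]. The width of the layers does not enter it.

**Lemma 5.** In the setting of Section 3.2, for $1\le k\le n$,
$$\|g_k\|^2+\|p_k\|^2\le\tfrac12\rho^{k-1},\qquad(1+\gamma)\|g_k\|^2\le\tfrac\gamma2\rho^{k-1}.$$

Both results are proved in the Appendix. Below, $c$ denotes a positive constant that depends only on $u$ and $\gamma$, unless stated otherwise.

## 5 Accuracy Analysis for the Information Matrix

### 5.1 Main Result

**Theorem 6.**

(a) For every network in $\mathcal C(u,\gamma)$ and every $N\ge l_1+1$,
$$\big\|D_1^{1/2}\big({\rm Cov}_1^{\rm WLS}-Q_1^{-1}(N)\big)D_1^{1/2}\big\|\le\tfrac\gamma2\rho^{l_1-1}.$$

(b) For every $l\ge0$, there is a network in $\mathcal C(u,\gamma)$ with $l_1=l$ for which the left side is at least $c\rho^l$ for all $N\ge1$.

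**Remark 7.** For a given network, take the smallest admissible $u$ and $\gamma$. The constants of [1] satisfy $\rho_{\rm S}=\sqrt u\,\lambda_{\rm S}$ and $\kappa_{\rm S}\ge u\sqrt{\lambda_{\rm S}}$, where, in the notation of that paper, $\lambda_{\rm S}=\frac{\alpha_1}{\alpha_1+\beta_1}\frac{\alpha_2}{\alpha_2+\beta_2}$. The definitions there give $\alpha_1/\beta_1\ge u\gamma$ and $\alpha_2/\beta_2\ge\gamma$. Proposition 4(1) therefore gives $\rho<\lambda_{\rm S}$, and so
$$\rho<\rho_{\rm S}/\sqrt u,\qquad\kappa<\kappa_{\rm S}/\sqrt u .$$

### 5.2 Proof of Theorem 6

Write $\Sigma(\cdot)$ for the WLS covariance at the root.

**Lemma 8.** Let $\mathcal T\in\mathcal C(u,\gamma)$ be a rooted tree of depth at most $n$. Let $\mathcal H$ be obtained from it by adding nodes and edges, with no new edge meeting a node of $\mathcal T$ of depth less than $n$. Then
$$0\le\Sigma(\mathcal T)-\Sigma(\mathcal H)\le\tfrac\gamma2\rho^{n-1}I .$$

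*Proof.* For either network, with its own information matrix $J$,
$$e^T\Sigma e=\max_h\,\{2\langle e,h\rangle-h^TJh\}.$$
The new nodes and edges add nonnegative terms to $h^TJh$, which gives the left inequality.

For $n=0$, the right inequality follows from $\Sigma(\mathcal T)=I$ and $\rho\le\gamma/4$. For $n\ge1$, take $g$ as in Section 3.2 for $\mathcal T$. Let $h$ equal $g$ at depths less than $n$ and vanish elsewhere. The new terms vanish on $h$, so
$$e^T\Sigma(\mathcal H)e\ge e^T\Sigma(\mathcal T)e-(g-h)^TJ_{\mathcal T}(g-h).$$
The subtracted term is $\|g_n\|^2+\|G_ng_n\|^2\le(1+\gamma)\|g_n\|^2$, and Lemma 5 applies. ∎

*Proof of Theorem 6.* The nodes within distance $l_1$ of node 1 induce the tree $\mathcal T=\mathcal A_{l_1+1}$. Apply Lemma 8 with $n=l_1$, first to $\mathcal H=\mathcal G$ and then to $\mathcal H=\mathcal A_N$. Both ${\rm Cov}_1^{\rm WLS}$ and $Q_1^{-1}(N)$ lie between $\Sigma(\mathcal T)-\frac\gamma2\rho^{l_1-1}I$ and $\Sigma(\mathcal T)$. This proves (a). Part (b) is proved in Section 7.1. ∎

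## 6 Accuracy Analysis for the State Estimate

### 6.1 Main Results

The first result is the sharp form of the estimate theorem of [1].

**Theorem 9.**

(a) Suppose that $(u-1)^2\gamma<4u$, that is, $\kappa<1$. For every network in $\mathcal C(u,\gamma)$, all measurements and all $N\ge1$,
$$\|\Delta(N)\|\le\varpi\,\bar z\,\kappa^N,\qquad\varpi=\frac{d\sqrt\gamma}{\rho\sqrt u}\Big[1+2\sqrt\gamma\Big(1+\frac{\sqrt d}{1-\kappa}\Big)\Big].$$

(b) For all $u$, $\gamma$ and $N\ge1$, there is a network in $\mathcal C(u,\gamma)$ with scalar states, $D_1=1$ and $l_1=N-1$ that has the following property. Every estimator of $x_1$ that uses no self measurement at distance $N$ or more differs from $\hat x_1^{\rm WLS}$ by at least
$$\frac{\kappa^N}{1+\sqrt{1+\gamma}}$$
for some measurements with $\bar z=1$.

The second result averages over the noise and needs no condition on $u$ and $\gamma$.

**Theorem 10.**

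(a) For every $\vartheta>\theta$ there is a constant $\varpi'$, depending only on $u$, $\gamma$ and $\vartheta$, such that for every network in $\mathcal C(u,\gamma)$ and all $N\ge l_1+1$,
$$\mathbb E\big[\Delta(N)\Delta(N)^T\big]\le\varpi'\rho^{l_1}\vartheta^{2(N-l_1)}I .$$
Moreover, $\|\Delta(N)\|=O(\vartheta^N)$ for each fixed network and fixed measurements.

(b) For every $l\ge0$, some network in $\mathcal C(u,\gamma)$ with $l_1=l$ and $n_1=1$ has $\mathbb E\,\Delta(l+1)^2\ge c\rho^l$.

(c) Every $d$-regular bipartite graph carries a network in $\mathcal C(u,\gamma)$ with $n_1=1$, and measurements, such that $|\Delta(N)|\ge c\theta^N$ for all $N$. This network also satisfies $\mathbb E\,\Delta(N)^2\ge c'\theta^{2N}$, where $c'>0$ may depend on the graph.

Consequently, Algorithm 1 converges to the WLS estimate on every network in $\mathcal C(u,\gamma)$, for all measurements, if and only if
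$$(u-1)^2\gamma^2<(u+1)^2\gamma+u.\tag{8}$$

**Remark 11.** By Remark 7, Theorem 9(a) applies whenever the theorem of [1] does. It replaces $\kappa_{\rm S}^{l_1+1}$ by $\kappa^N$, which is smaller for all $N\ge l_1+1$. Part (b) covers $\hat x_1(N)$ and every other algorithm that uses $N-1$ rounds of communication. Thus Algorithm 1 is minimax optimal up to a constant when $\kappa<1$. When $\kappa\ge1$, no algorithm has a bound of this kind that tends to zero.

**Remark 12.** Under (8), the mean-square mismatch is $O(\rho^{l_1})$ at all times $N>l_1$. This includes networks of arbitrary degree with $\gamma\le1$. If $\theta>1$, the mismatch is still exponentially small in $l_1$ for $0<N-l_1\le\beta l_1$, for any fixed $\beta<\log(1/\rho)/(2\log\theta)$. However, no loop-free depth then guarantees a bound for all times, because regular bipartite graphs of arbitrarily large girth exist (take bipartite double covers of the regular graphs of [15]).

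### 6.2 Proof of Theorem 9

Let $r_{ij}=z_{ij}-C_{ij}\hat x_i^{\rm WLS}-C_{ji}\hat x_j^{\rm WLS}$ be the centralized residuals. Write $r(\omega)$ for the residual on the last edge of $\omega$. The normal equations are
$$\hat x_i^{\rm WLS}-z_i=\sum_{j\in\mathcal N_i}C_{ij}^Tr_{ij}.\tag{9}$$

**Lemma 13.** For every $N\ge1$ and every unit vector $e$,
$$\langle e,\Delta(N)\rangle=-\sum_{|\omega|=N}\langle a(\omega),r(\omega)\rangle,\qquad\sum_{|\omega|=N}\|a(\omega)\|^2\le d\gamma\rho^{N-2}.$$

*Proof.* Let $Jx=q$ be the normal equations of $\mathcal A_N$, and let $\tilde x$ be the copy of $\hat x^{\rm WLS}$ on $\mathcal A_N$. By (9), $J\tilde x-q$ vanishes at depths less than $N-1$. At a walk of length $N-1$ ending in $i$, it equals $\sum C_{im}^Tr_{im}$, summed over the steps $i\to m$ that extend the walk. Since $\langle e,\Delta(N)\rangle=-\langle g,J\tilde x-q\rangle$, the identity follows.

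The sum of squares is at most $d\gamma\|g_{N-1}\|^2$. Now use Lemma 5, or $\|g_0\|\le1$ if $N=1$. ∎

*Proof of Theorem 9.* There are at most $du^{k-1}$ walks of length $k$. Lemma 13 and the Cauchy–Schwarz inequality give
$$\|\Delta(N)\|\le\frac{d\sqrt\gamma}{\rho\sqrt u}\,\kappa^N\max_{i,j}\|r_{ij}\|.\tag{10}$$
Since $\kappa<1$, it follows that $\hat x_1(N)\to\hat x_1^{\rm WLS}$.

It remains to bound the residuals. In $\langle e,\hat x_1(N)\rangle=\langle g,q\rangle$, the self measurement at $\omega$ has coefficient $g(\omega)$, and the joint measurement on its last edge has coefficient $p(\omega)$. By Lemma 5,
$$|\langle e,\hat x_1(N)\rangle|\le\bar z\Big(1+\sum_{k=1}^{N-1}\sqrt{du^{k-1}}\,(\|g_k\|+\|p_k\|)\Big)\le\bar z\Big(1+\frac{\sqrt d}{1-\kappa}\Big).$$
Letting $N\to\infty$ gives the same bound for $\|\hat x_1^{\rm WLS}\|$. As node 1 is arbitrary, it holds at every node. Inserting it into the definition of $r_{ij}$, and then into (10), proves (a). Part (b) is proved in Section 7.1. ∎

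### 6.3 Proof of Theorem 10

The proof has three parts. We first derive inequalities for the limit $M$ of the operators $M(t)$. We then use them to bound the powers of $M$ uniformly over the class. Finally we combine this bound with Lemma 5.

#### 6.3.1 Inequalities at the nodes

The matrix $W_{ij}^{-1}(t)$ is the root covariance of the tree of walks from $i$ that have length less than $t$ and do not begin with the step $i\to j$. Lemma 8 gives
$$0\le W_{ij}^{-1}(t)-W_{ij}^{-1}(t')\le\tfrac\gamma2\rho^{t-2}I\qquad(t'\ge t).$$
Also $I\le W_{ij}(t)\le(1+u\gamma)I$. Hence $W_{ij}(t)$, $S_{ij}(t)$ and $M(t)$ have limits $W_{ij}$, $S_{ij}$ and $M$, and
$$\|M(t)-M\|\le K_0\rho^t,\tag{11}$$
where $K_0$ depends only on $u$ and $\gamma$.

For a complex vector $\xi$, define
$$h_{ij}=W_{ij}^{-1}C_{ij}^T\xi_{ij},\qquad\sigma_{ij}=C_{ij}h_{ij}=S_{ij}\xi_{ij},$$
$$b_{ij}=C_{ij}\sum_{k\in\mathcal N_i\setminus j}h_{ik},\qquad\zeta_{ij}=(I+S_{ji})^{-1}b_{ij}.$$
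Then $M\xi=\Pi\zeta$. We split $\sigma$ into a part generated by the average at each node and a remainder:
$$\bar h_i=\frac1d\sum_{j\in\mathcal N_i}h_{ij},\qquad\mu_{ij}=C_{ij}\bar h_i,\qquad\chi_{ij}=C_{ij}(h_{ij}-\bar h_i).$$
The divisor is $d$ even if node $i$ has smaller degree. Thus
$$\sigma=\mu+\chi,\qquad b=u\mu-\chi.\tag{12}$$

**Lemma 14.** For every $\xi$, the inner products below are real, and
$$\text{(i)}\ \ u\langle\sigma,\xi\rangle\ge\langle b,\zeta\rangle\ge0,\qquad\text{(ii)}\ \ \langle\mu,\xi-\zeta\rangle\ge\varepsilon\|\mu\|^2,\qquad\text{(iii)}\ \ \langle\chi,u\xi+\zeta\rangle\ge u\varepsilon\|\chi\|^2 .$$

*Proof.* Put $T_{ik}=(I+S_{ki})^{-1}$. By the definition of $W_{ij}$,
$$h_{ij}+\sum_{k\in\mathcal N_i\setminus j}C_{ik}^TT_{ik}C_{ik}h_{ij}=C_{ij}^T\xi_{ij}.\tag{13}$$
Take the inner product with $h_{ij}$ and sum over $i$ and $j$. Each $b_{ik}$ is a sum of at most $u$ terms $C_{ik}h_{ij}$, so the Cauchy–Schwarz inequality gives
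$$\langle\sigma,\xi\rangle=\sum_{i,j}\|h_{ij}\|^2+\sum_{i,k}\sum_{j\ne k}\|T_{ik}^{1/2}C_{ik}h_{ij}\|^2\ge\sum_{i,j}\|h_{ij}\|^2+\frac1u\langle b,\zeta\rangle.\tag{14}$$
Since $\langle b,\zeta\rangle=\sum\|T_{ik}^{1/2}b_{ik}\|^2$, this proves (i).

Summing (13) over $j$ gives $d\bar h_i=\sum_jC_{ij}^T(\xi-\zeta)_{ij}$. Hence
$$\langle\mu,\xi-\zeta\rangle=d\sum_i\|\bar h_i\|^2\ge\varepsilon\|\mu\|^2,\tag{15}$$
which is (ii). Finally, $|\mathcal N_i|\le d$, together with (14), (15) and (12), gives
$$\begin{aligned}\varepsilon\|\chi\|^2&\le\sum_{i,j}\|h_{ij}-\bar h_i\|^2\le\sum_{i,j}\|h_{ij}\|^2-d\sum_i\|\bar h_i\|^2\\&\le\langle\sigma,\xi\rangle-\tfrac1u\langle b,\zeta\rangle-\langle\mu,\xi-\zeta\rangle=\langle\chi,\xi+\zeta/u\rangle .\end{aligned}$$
This is (iii). ∎

#### 6.3.2 Bound on the powers of $M$

Put
$$A=d+\varepsilon,\qquad B=d+u\varepsilon,\qquad Y=\sqrt{AB-d^2}=\sqrt{d^2\varepsilon+u\varepsilon^2}.$$
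Then $d<A\le B$ and $X=\min\{A,\sqrt{Y^2+4u}\}$. We need one scalar inequality, which is proved in the Appendix.

**Lemma 15.** Let $\eta=x+\mathrm iy$ with $x^2/X^2+y^2/Y^2<1$. For all $A'\ge A$ and $\tau\in[-1,1]$,
$${\rm Re}\,\frac{d^2-\eta^2}{A'-\tau\eta}<\frac{B^2-x^2}{B-\tau x}.$$

**Lemma 16.** For every $\vartheta>\theta$ there is a constant $K$, depending only on $u$, $\gamma$ and $\vartheta$, such that $\|M^n\|\le K\vartheta^n$ for all networks in $\mathcal C(u,\gamma)$ and all $n\ge0$.

*Proof.* It suffices to find $c_0>0$ such that $\|(\lambda-M)\xi\|\ge c_0\|\xi\|$ for all networks in the class, all $|\lambda|\ge\vartheta$ and all $\xi$. Cauchy's formula on the circle $|\lambda|=\vartheta$ then gives the claim with $K=\vartheta/c_0$.

Suppose that no such $c_0$ exists. Then there is a sequence of networks, numbers $\lambda$ and unit vectors $\xi$ along which $(\lambda-M)\xi\to0$. Since $\|M\|\le u\gamma$, we may pass to a subsequence and take $\lambda$ fixed, with $|\lambda|\ge\vartheta$. All vectors defined in Section 6.3.1 stay bounded, and
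$$\zeta=\lambda\Pi\xi+o(1),\qquad b=\lambda\Pi(\xi+\sigma)+o(1).\tag{16}$$

*Step 1: location of $\lambda$.* By (16), $\langle b,\zeta\rangle=|\lambda|^2(1+\langle\sigma,\xi\rangle)+o(1)$. If $|\lambda|^2\ge u$, this contradicts Lemma 14(i). Hence $\theta<|\lambda|<\sqrt u$.

Put $\eta=\lambda+u/\lambda=x+\mathrm iy$. This point lies on the ellipse with horizontal semi-axis $|\lambda|+u/|\lambda|<X$ and vertical semi-axis $u/|\lambda|-|\lambda|<\sqrt{X^2-4u}\le Y$. So Lemma 15 applies to $\eta$, and $|x|<A\le B$.

*Step 2: passage to the limit.* By (16),
$$\xi=\lambda^{-1}\Pi b-\sigma+o(1),\qquad\zeta=b-\lambda\Pi\sigma+o(1).$$
In view of (12) and $\|\xi\|=1$, the quantity $\|\mu\|+\|\chi\|$ stays away from zero. Set $f=\lambda-1/\lambda$ and $f'=u^2/\lambda-\lambda$, so that $ff'=d^2-\eta^2$. Substituting (12) gives
$$\xi-\zeta=-d\mu+\Pi(\eta\mu+f\chi)+o(1),\qquad u\xi+\zeta=-d\chi+\Pi(f'\mu-\eta\chi)+o(1).$$

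Project the pair $(\mu,\chi)$ onto each of the two eigenspaces of $\Pi$. Along a subsequence, the two resulting $2\times2$ Gram matrices converge. Their limits are realized by vectors $\mu,\chi\in\mathbb C^2\oplus\mathbb C^2$, not both zero, with $\Pi={\rm diag}(I,-I)$. For these limit vectors, Lemma 14(ii) and (iii) become
$$\langle\mu,\Pi(\eta\mu+f\chi)\rangle\ \text{ is real and at least }A\|\mu\|^2,\tag{17}$$
$${\rm Re}\big(f'\langle\chi,\Pi\mu\rangle\big)\ge\langle\chi,(B+x\Pi)\chi\rangle.\tag{18}$$

*Step 3: contradiction.* The operator $B+x\Pi$ is positive definite. If $\mu=0$, then (18) forces $\chi=0$, which is excluded. We may therefore scale so that $\|\mu\|=1$.

Let $\tau=\langle\mu,\Pi\mu\rangle\in[-1,1]$ and $m=\langle\mu,\Pi\chi\rangle$. By (17), $fm=A'-\tau\eta$ for some real $A'\ge A$. This number has positive real part, so $m\ne0$. Since $(B+x\Pi)^{-1}=(B-x\Pi)/(B^2-x^2)$, the Cauchy–Schwarz inequality gives
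$$|m|^2\le\langle\chi,(B+x\Pi)\chi\rangle\,\frac{B-\tau x}{B^2-x^2}.$$
Dividing (18) by $|m|^2$ now yields
$${\rm Re}\,\frac{d^2-\eta^2}{A'-\tau\eta}={\rm Re}\,\frac{f'}m\ge\frac{B^2-x^2}{B-\tau x},$$
which contradicts Lemma 15. ∎

#### 6.3.3 Accuracy analysis

*Proof of Theorem 10.* Consider a product of $n$ factors $M(t)$ with distinct indices $t$. Write each factor as $M+(M(t)-M)$ and expand. By Lemma 16 and (11), the product has norm at most
$$K\vartheta^n\prod_{t\ge2}\big(1+KK_0\rho^t/\vartheta\big)=:K_1\vartheta^n.\tag{19}$$

Let $\bar a_{ij}$ be the sum of $a(\omega)$ over the walks of length $N$ whose last step is $i\to j$. A walk of length $l_1$ stays in an acyclic subgraph, so its endpoint determines it. Hence distinct walks of length $l_1+1$ have distinct last steps.

If $N=l_1+1$, Lemma 13 therefore gives $\|\bar a\|^2\le d\gamma\rho^{l_1-1}$. If $N\ge l_1+2$, Lemma 5 gives $\|\xi^{l_1+1}\|^2=\|p_{l_1+1}\|^2\le\rho^{l_1}$. By (3) with $k=N-1$, followed by (4) and (19),
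$$\|\bar a\|\le u\gamma\|\xi^{N-1}\|\le u\gamma K_1\vartheta^{N-l_1-2}\rho^{l_1/2}.$$
In both cases $2\|\bar a\|^2\le\varpi'\rho^{l_1}\vartheta^{2(N-l_1)}$, with $\varpi'$ depending only on $u$, $\gamma$ and $\vartheta$.

By Lemma 13,
$$\langle e,\Delta(N)\rangle=-\sum_{\{i,j\}}\langle\bar a_{ij}+\bar a_{ji},r_{ij}\rangle .$$
This is a linear functional of the residual vector $r$, of norm at most $\sqrt2\|\bar a\|$. The statement for fixed measurements follows.

For the mean-square bound, stack the self and joint measurements as $z_V=x+v_V$ and $z_E=\mathbf Cx+v_E$, where $x$ is the global state. By (9),
$$(I+\mathbf C\mathbf C^T)r=z_E-\mathbf Cz_V=v_E-\mathbf Cv_V .$$
Consequently
$$0<\mathbb E[rr^T]=(I+\mathbf C\mathbf C^T)^{-1}\le I.\tag{20}$$
Thus $\mathbb E\langle e,\Delta(N)\rangle^2\le2\|\bar a\|^2$ for every unit vector $e$, which proves (a).

Parts (b) and (c) are proved in Section 7. The criterion (8) follows from (a), (c) and Proposition 4(4). ∎

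## 7 Extremal Networks and Comparison

All networks in this section have $C_i=I$, identity noise covariances and scalar joint measurements.

### 7.1 Networks attaining $\rho$ and $\kappa$

Fix $n\ge1$. Take a tree of depth $n$ with scalar states, in which the root has $d$ children and every other internal node has $u$ children. If $i$ has $k$ children and $j$ is one of them, set $C_{ij}=\sqrt{\nu/k}$ and $C_{ji}=-\sqrt\gamma$.

Split the $du^{n-1}$ leaves into groups of size $d$. Join any two leaves of the same group by an edge with both coefficients equal to $\sqrt{w/(2u)}$. Since $w\le\nu\le u\gamma$, this network lies in $\mathcal C(u,\gamma)$. Its root has $l_1=n-1$.

The information matrix preserves the space of vectors that are constant on each layer. In the basis of normalized layer indicators $\phi_0,\dots,\phi_n$, it acts as a tridiagonal matrix $\hat J$. The off-diagonal entries are $-\sqrt{\gamma\nu}$, and the diagonal is
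$$1+\nu,\quad1+\gamma+\nu,\quad\dots,\quad1+\gamma+\nu,\quad1+\gamma+w .$$
By (7) and Proposition 4(1), $\sqrt{\gamma\nu\rho}=\nu-w$ and $\sqrt{\gamma\nu/\rho}=1+\gamma+w$. Substitution then shows that
$$(\hat J^{-1})_{k0}=\frac{\rho^{k/2}}{1+w}\qquad(0\le k\le n).\tag{21}$$

*Proof of Theorem 6(b).* Take $n=l+1$, and first let $N\ge n+1$. Eliminating the nodes of $\mathcal A_N$ beyond depth $n$ adds at most $u\cdot w/(2u)=w/2$ to each diagonal entry at depth $n$. By the Sherman–Morrison formula and (21),
$$Q_1^{-1}(N)\ge\Big[\big(\hat J-\tfrac w2\phi_n\phi_n^T\big)^{-1}\Big]_{00}\ge{\rm Cov}_1^{\rm WLS}+\frac{w\rho^n}{2(1+w)^2}.$$
For $N\le n$, Lemma 8 gives $Q_1^{-1}(N)\ge Q_1^{-1}(n+1)$, so the same bound holds. ∎

*Proof of Theorem 9(b).* Take $n=N$. Let the self measurements at the leaves be all $+1$ or all $-1$, and let every other measurement be zero. By (21),
$$\hat x_1^{\rm WLS}=\pm\frac{\sqrt{du^{N-1}}\,\rho^{N/2}}{1+w},$$
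whose modulus is at least $\kappa^N/(1+\sqrt{1+\gamma})$. The estimator returns the same value for both signs, so its error is at least this large for one of them. ∎

*Proof of Theorem 10(b).* Take $n=l+1$. The self-measurement noises at the leaves do not affect $\hat x_1(n)$, and they are independent of all other noises. By (21), they contribute variance $\rho^n/(1+w)^2$ to $\hat x_1^{\rm WLS}$, and hence to $\Delta(n)$. ∎

### 7.2 Networks attaining $\theta$

*Proof of Theorem 10(c).* We use two kinds of nodes of degree $d$.

- A *scalar node* has $n_i=1$ and $C_{ij}=\sqrt\gamma$ for all $j$.
- A *simplex node* has $n_i=u$ and $C_{ij}=\sqrt\gamma\,e_j^T$. Here the $d$ unit vectors $e_j\in\mathbb R^u$ sum to zero and have mutual inner products $-1/u$.

In Network I, all nodes are scalar. In Network II, the side of the bipartition containing node 1 is scalar and the other side consists of simplex nodes. Both networks lie in $\mathcal C(u,\gamma)$.

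We solve (1) on $\mathcal A_N$ with $a(\omega)=\mathsf a_k$ and $p(\omega)=\mathsf p_k$ depending only on $k=|\omega|$, and with $\mathsf p_N=0$. At a scalar node of depth $k\ge1$, the equations are
$$g(\omega)=-\sqrt\gamma(\mathsf p_k+u\mathsf p_{k+1}),\qquad\mathsf p_k-\mathsf a_k=\sqrt\gamma\,g(\omega)=\mathsf a_{k+1}.$$
At a simplex node entered from $j$, they are
$$g(\omega)=-\sqrt\gamma(\mathsf p_k-\mathsf p_{k+1})e_j,\qquad\mathsf p_k-\mathsf a_k=\sqrt\gamma\,e_j^Tg(\omega)=-u\mathsf a_{k+1}.$$
Equivalently, $(\mathsf a_k,\mathsf p_k)^T$ is obtained from $(\mathsf a_{k+1},\mathsf p_{k+1})^T$ by applying $-P_{\rm sc}$ or $P_{\rm si}$, respectively, where
$$P_{\rm sc}=\begin{pmatrix}1+\varepsilon&u\\ \varepsilon&u\end{pmatrix},\qquad P_{\rm si}=\begin{pmatrix}u(1+\varepsilon)&1\\ u\varepsilon&1\end{pmatrix}.$$
The equation at the root is $\mathsf a_1+d\gamma\mathsf p_1=\sqrt\gamma$. Let $P_k$ be the matrix for depth $k$. All its entries are positive, so the system has a solution of the assumed form, and
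$$|\mathsf a_N|=\frac{\sqrt\gamma}{(1,\ d\gamma)\,P_1\cdots P_{N-1}\,(1,\ 0)^T}.$$

The matrix $P_{\rm sc}$ has trace $A$ and determinant $u$. If $X=A$, its eigenvalues are $\theta<u/\theta$, and we choose Network I. The matrix $P_{\rm si}P_{\rm sc}$ has trace $Y^2+2u$ and determinant $u^2$. If $X^2=Y^2+4u$, its eigenvalues are $\theta^2<u^2/\theta^2$, and we choose Network II. In either case $|\mathsf a_N|\ge c(\theta/u)^N$.

Now take $z_{ij}=1$ and $z_i=-\sum_jC_{ij}^T$. By (9), $\hat x^{\rm WLS}=0$ and every residual equals 1. Lemma 13 gives
$$|\Delta(N)|=du^{N-1}|\mathsf a_N|\ge c\theta^N.$$
As a linear functional of $r$, the mismatch $\Delta(N)$ therefore has norm at least $c\theta^N$ divided by the square root of the number of edges. The mean-square bound follows from the positivity in (20). ∎

### 7.3 Comparison of the conditions

The table lists, to three decimals, the value of $\gamma$ below which each result gives accuracy for all $N>l_1$. The first row is an upper limit on the range of [1]. It comes from Remark 7, by which $\kappa_{\rm S}<1$ requires $u^3\gamma^2<(1+\gamma)(1+u\gamma)$.

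| Maximum degree $u+1$ | 3 | 4 | 5 | 6 | 11 |
|---|---|---|---|---|---|
| Estimate theorem of [1], at most | 0.729 | 0.304 | 0.177 | 0.120 | 0.038 |
| Theorem 9, exact | 8 | 3 | 1.778 | 1.250 | 0.494 |
| Condition (8), exact | 9.217 | 4.179 | 2.929 | 2.381 | 1.572 |

The measurement model simulated in [1] has $\gamma=0.16$. For this model, the estimate theorem of [1] cannot apply beyond degree 5. Theorem 9 applies up to degree 27, and (8) holds for every degree.

## 8 Conclusions

We have determined the worst-case accuracy rates of the distributed WLS algorithm in terms of the maximum degree and the information ratio. The covariance is always exponentially accurate in the loop-free depth. The estimate has two sharp thresholds. The first governs uniform accuracy for bounded measurements and applies to every distributed algorithm. The second governs convergence, and it identifies the classes on which the conjecture of [7] holds.

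The rates are optimal over each class, so particular networks may behave better. The constant $\varpi'$ comes from a compactness argument and is not explicit. We have not decided whether Theorem 10(a) remains true at $\vartheta=\theta$.

## Appendix A. Proof of Proposition 4

Let $\rho'=sw/((1+s)(1+w))<1$. By (7),
$$\sqrt{\rho'}=\frac{sw}{\sqrt{\gamma\nu}},\qquad\frac1{\sqrt{\rho'}}=\frac{(1+s)(1+w)}{\sqrt{\gamma\nu}}.$$
The two numerators add up to $1+\gamma+\nu$, so $\rho'=\rho$. Since $s<\gamma$ and $w<u\gamma$, property 1 follows.

Next, $1+\gamma+\nu\ge2\sqrt{(1+\gamma)\nu}$. So for fixed $\gamma$, the number $\rho$ is largest when $\nu=1+\gamma$. In that case $w=1+s=\sqrt{1+\gamma}$, which gives property 2.

The function $t+u/t$ decreases on $(0,\sqrt u]$ and equals $d$ at $t=1$. Thus $\theta<1$ exactly when $X>d$, that is, when $d^2\varepsilon+u\varepsilon^2>(u-1)^2$. This is property 4.

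For properties 3 and 5, there are two cases.

- If $(u-1)\gamma\le1$, then (5) gives $\kappa+u/\kappa=d+\varepsilon>d$, and both statements in property 3 are true. Also $4u+d^2\varepsilon+u\varepsilon^2-(d+\varepsilon)^2=(u-1)(\varepsilon^2+d\varepsilon-u+1)\ge0$, so $\theta=\kappa$.
- If $(u-1)\gamma>1$, then $\kappa+u/\kappa=2\sqrt{u(1+\varepsilon)}$. This exceeds $d$ exactly when $(u-1)^2\gamma<4u$. It is at most each of the two terms in (6), so $\theta\le\kappa$. ∎

## Appendix B. Proof of Lemma 5

Define
$$V_k=\langle F_{k+1}g_k,p_{k+1}\rangle,\qquad U_k=-\langle G_kg_k,p_k\rangle,$$
with $V_n=U_{n+1}=0$. For $1\le k\le n$, equation (1) and the definition of $p_k$ give
$$U_k=\|g_k\|^2+V_k,\qquad V_{k-1}=\|p_k\|^2+U_k.\tag{22}$$
All these quantities are therefore nonnegative. At the root, $V_0=\langle e,g_0\rangle-\|g_0\|^2\le1/4$.

By (7), $2U_k\le2\sqrt\gamma\|g_k\|\|p_k\|\le(1+w)\|g_k\|^2+s\|p_k\|^2$. Substituting (22) gives
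$$(1+w)V_k+(1-\delta)U_k\le sV_{k-1}.\tag{23}$$
If $\delta<1$, then $\nu=u\gamma$, and similarly $2V_k\le w\|g_k\|^2+(1+s)\|p_{k+1}\|^2$. This gives
$$(1+s)U_{k+1}+(1+\delta)V_k\le wU_k.\tag{24}$$

Multiply (23) by $w(1+\delta)$ and (24) by $(1+w)(1-\delta)$, and add. When $\delta=1$ the second multiplier is zero, so (24) is not needed. With $\Phi_k=(1+\delta)V_k+(1-\delta)U_{k+1}$, the result is
$$(1+s)(1+w)\Phi_k\le sw\,\Phi_{k-1},$$
that is, $\Phi_k\le\rho\Phi_{k-1}$. Since $\Phi_0\le2V_0\le1/2$,
$$\|g_k\|^2+\|p_k\|^2\le V_{k-1}\le\Phi_{k-1}\le\tfrac12\rho^{k-1}.$$

Finally, $\|g_k\|^2\le U_k\le\sqrt\gamma\|g_k\|\|p_k\|$ implies $\|g_k\|^2\le\gamma\|p_k\|^2$. Hence $(1+\gamma)\|g_k\|^2\le\gamma(\|g_k\|^2+\|p_k\|^2)$, which gives the second inequality. ∎

## Appendix C. Proof of Lemma 15

Put $L=B-A=(u-1)\varepsilon$. The proof has four steps.

*Step 1: reduction to a polynomial inequality.* It suffices to treat $A'=A$. Indeed, if $A'=kA$ with $k\ge1$, that case applied to $\tau/k$ bounds the left side strictly by $(B^2-x^2)/(kB-\tau x)$, which is at most the right side.

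After clearing denominators, the claim is that $\Psi>0$, where
$$\Psi=(B^2-x^2)\big[(A-\tau x)^2+\tau^2y^2\big]-(B-\tau x)\big[(d^2-x^2)(A-\tau x)+y^2(A+\tau x)\big].\tag{25}$$
Expanding in $\tau$ and using $d^2=AB-Y^2$ gives
$$\begin{aligned}\Psi={}&\tau^2\big[B^2(x^2+y^2)-d^2x^2\big]-\tau x\big[ABL+(A+B)Y^2+L(x^2+y^2)\big]\\&+A\big[B(Y^2-y^2)+Lx^2\big].\end{aligned}\tag{26}$$

*Step 2: the cases $y=0$ and $|\tau|=1$.* Let $|x|<A$ and $y=0$. Since $d<A$, equation (25) gives
$$\frac\Psi{A-\tau x}>(B^2-x^2)(A-\tau x)-(A^2-x^2)(B-\tau x)=L\big[(A+B)(A-\tau x)-(A^2-x^2)\big].$$
The right side is nonnegative, because $A+B\ge A+|x|$ and $A-\tau x\ge A-|x|$. So $\Psi>0$ in this case.

If $|\tau|=1$, the coefficient of $y^2$ in (25) is $L(B-\tau x)\ge0$. By continuity, $\Psi\ge0$ whenever $|x|\le A$ and either $y=0$ or $|\tau|=1$.

The polynomial $\Psi$ is affine in $y^2$, and it is positive at $y=0$ for $|x|<X$. It therefore remains to prove $\Psi\ge0$ on the ellipse $y^2=Y^2(1-x^2/X^2)$.

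*Step 3: an inequality between the parameters.* We claim that
$$\frac{AB}{X^2}-1\ge\frac{(u-1)^2}{4u^2}\ge\frac{A^2L^2}{4Y^4}.\tag{27}$$
The right inequality follows from $Y^2\ge u\varepsilon A$. If $X\le2u$, the left one follows from $AB-X^2\ge AB-Y^2-4u=(u-1)^2$. If $X>2u$, then $A>2u$, so $\varepsilon/A=1-d/A>(u-1)/(2u)$. In that case $AB/X^2-1\ge L/A\ge(u-1)^2/(2u)$.

*Step 4: the ellipse.* If $x=0$, then (26) gives $\Psi=\tau^2B^2Y^2\ge0$. Otherwise write $\tau=tx/B$ with $t$ real. On the ellipse, (26) becomes
$$\frac\Psi{x^2}=t^2\Big[x^2+y^2-\frac{d^2x^2}{B^2}\Big]-\frac tB\big[ABL+(A+B)Y^2+L(x^2+y^2)\big]+\frac{ABY^2}{X^2}+AL .$$
For fixed $t$, the right side is an affine function of $x^2$. The admissible range is $0<x^2\le\min\{X^2,B^2/t^2\}$, read as $0<x^2\le X^2$ if $t=0$.

At the right endpoint, either $y=0$ or $|\tau|=1$, so the function is nonnegative by Step 2. At $x^2=0$ its value is
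$$Y^2(t-1)^2-AL(t-1)+Y^2\Big(\frac{AB}{X^2}-1\Big)\ge Y^2\Big(\frac{AB}{X^2}-1-\frac{A^2L^2}{4Y^4}\Big),$$
which is nonnegative by (27). Hence the function is nonnegative on the whole range. ∎
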